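# When can locally dependent data be bootstrapped? A criterion by intersections of random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded observations with a common mean sit on the $n$ vertices of a known dependency graph. For every graph of bounded degree we determine, up to constants, the smallest error with which any procedure can estimate the law of their centred sum. If the variance of the sum is at least $v$ and is spread evenly over the graph, this error is of order $\sqrt q+1/\sqrt v$. Here $q$ is the probability that the paths of two independent random walks, started uniformly and killed at rate $v/n$, have a vertex in common. The result extends to any known uneven spread, and an explicit procedure attains it. For spatial data with evenly spread variance at least $n$, the bootstrap breaks down at neighbourhood size $n^{1/2}$ in dimensions one and two, $n^{2/5}$ in dimension three, $(n\log n)^{1/3}$ in dimension four, and $n^{1/3}$ in higher dimensions.

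## 1. Overview

Holmes and Reinert [9] used Stein's method to study the bootstrap for data with a known dependency graph. Their scheme resamples whole neighbourhoods. It reproduces the covariance when the graph is a union of cliques, and otherwise needs an adjustment depending on the graph. Their Gaussian approximation has error of order $\gamma^2/\sqrt n$ for neighbourhoods of size $\gamma$. This leaves a basic question: on a given graph, does any bootstrap work, and how accurate can it be?

We answer it with matching upper and lower bounds (Theorem 1). The governing quantity is the probability that two killed random walks on the graph intersect. The theorem concerns graphs of bounded degree and allows the variance of the sum to be much smaller than $n$. This regime also describes large spatial neighbourhoods with variance of order $n$, as one sees by averaging over boxes, and it yields the exact thresholds of Theorem 2. From dimension three onwards there is a polynomial range of neighbourhood sizes in which the sum is asymptotically normal but no bootstrap is uniformly consistent.

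Sufficient conditions for particular network bootstraps and variance estimators are given in [11, 12]. Leung [14] relates the validity of cluster methods to conductance and the Laplacian spectrum. The closest earlier result on what is possible at all is due to Kojevnikov and Song [13, Corollary 4.2]. They show that the long-run variance is consistently estimable if $d_{\max}^2d_{\rm av}=o(n)$, where $d_{\max}$ and $d_{\rm av}$ are the maximal and average degrees, and is not if there is a clique of linear size. Theorem 2 shows that their sufficient condition is sharp in dimension five or more, and is not sharp for evenly spread variance in lower dimensions. Park and Kwon [16] obtain graph-by-graph minimax rates for weighted edge covariances, where the obstacle is a varying unknown mean. Our lower bound holds even when the mean is known.

Several ingredients are borrowed. The link between intersections and capacity is due to Fitzsimmons and Salisbury [8], and the positivity in Lemma 4 belongs to the theory of Hadamard powers of potentials [3]. Making a kernel equal to one near the diagonal is the flat-top idea of Politis and Romano [18]. Our least favourable data are perturbations of the field of Diaconis and Evans [4], which [9] used for simulation.

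Section 2 states the main theorem. Section 3 supplies an auxiliary Gaussian approximation. Section 4 constructs the procedure and proves both bounds, and Section 5 evaluates them in examples.

## 2. Notation

Let $G$ be a graph on a set $V$ of $n$ vertices, with degrees at most $d$. Fix an orientation of the edges, let $B$ be the signed edge-by-vertex incidence matrix, and let $L=B^{\top}B$ be the Laplacian. Put
$$\mathcal E(f)=f^\top Lf=\sum_{i\sim j}(f_i-f_j)^2,$$
each edge being counted once. We write $\preceq$ for the order of symmetric matrices and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. For symmetric $H$ and $0\preceq P\preceq Q$,
$$\operatorname{tr}(HPHP)\le \operatorname{tr}(HPHQ)\le\operatorname{tr}(HQHQ).\tag{1}$$

A number $b\ge2$ is fixed throughout. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $d$ and $b$.

### 2.1. Fields and their profiles

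A *field on $G$* is a random vector $X\in[-1,1]^V$ whose coordinates have a common mean, and such that $X_A$ and $X_{A'}$ are independent whenever $A$ and $A'$ are disjoint and not joined by an edge. One may think of $X_i$ as a bounded test function of the $i$th observation. The coordinates need not be identically distributed.

Let $\Sigma$ be the covariance matrix of $X$, and put
$$S=\sum_iX_i,\qquad \sigma^2=\operatorname{Var}S,\qquad r_i=\operatorname{Cov}(X_i,S).$$
The numbers $r_i$ add up to $\sigma^2$, and we call them the *shares* of the vertices. Since $|\Sigma_{ij}|\le1$,
$$f^\top\Sigma f=\sum_ir_if_i^2-\sum_{i\sim j}\Sigma_{ij}(f_i-f_j)^2\le\sum_ir_if_i^2+\mathcal E(f).\tag{2}$$

Put $\beta=11(d+2)^2$. A number $v$ and a probability vector $\pi$ on $V$ form an *admissible pair* if
$$v\ge1,\qquad \frac1{2n}\le\pi_i\le\frac1{\beta v}\quad\text{for all }i.$$
Let $\mathcal P(G,v,\pi)$ be the class of fields with $\sigma^2\ge v$ and
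$$\sum_ir_if_i^2\le b\Big\{\sigma^2\sum_i\pi_if_i^2+\mathcal E(f)\Big\}\quad\text{for all }f\in\mathbb R^V.\tag{3}$$
We call $\pi$ a *profile* of such a field.

Condition (3) holds whenever $r_i\le b\sigma^2\pi_i$ for all $i$. In particular it holds with uniform $\pi$ for every stationary field on a vertex-transitive graph. Lemma 1 below shows that every field has some profile.

### 2.2. The error of a bootstrap

By a *bootstrap* we mean any measurable rule, possibly randomized, that turns $X$ into a probability law $\widehat F$ on $\mathbb R$. The rule may use $G$, $v$ and $\pi$. This includes every resampling scheme, with or without data-dependent adjustments. With $d_K$ the Kolmogorov distance, the best attainable error is
$$R(G,v,\pi)=\inf_{\widehat F}\ \sup_{X\in\mathcal P(G,v,\pi)}E\,d_K\big(\widehat F,\mathcal L(S-ES)\big).$$

### 2.3. Two killed random walks

Consider the continuous-time walk on $G$ that starts from $\pi$, crosses each incident edge at rate 1, and is killed at rate $v\pi_i$ while at $i$. Let $q=q(G,v,\pi)$ be the probability that two independent such walks visit a common vertex, not necessarily at the same time.

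**Theorem 1.** *For every graph with degrees at most $d$ and every admissible pair $(v,\pi)$,*
$$c\Big(\sqrt q+\frac1{\sqrt v}\Big)\le R(G,v,\pi)\le C\Big(\sqrt q+\frac1{\sqrt v}\Big).$$
*The same bounds hold for $\inf_{\widehat V}\sup_{X\in\mathcal P(G,v,\pi)}E|\widehat V/\sigma^2-1|$, the minimax relative error in estimating the variance. The lower bounds remain true if the mean is known to be zero.*

Thus, along any sequence of graphs of bounded degree, a uniformly consistent bootstrap exists if and only if $v\to\infty$ and $q\to0$. The proof is completed in Section 4.

### 2.4. Every field has a profile

The next lemma is not needed for Theorem 1. It shows that (3) only records where the variance is located, and excludes no form of dependence.

**Lemma 1.** *There is $b_0=b_0(d)$ such that, if $b\ge b_0$ and $1\le v\le n/\beta$, every field with $\sigma^2\ge v$ belongs to $\mathcal P(G,v,\pi)$ for some admissible $(v,\pi)$.*

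*Proof.* Write $Q(f)=f^\top\Sigma f$, so that $|r\cdot f|\le\sigma Q(f)^{1/2}$. If $\|f\|_\infty\le1/2$, then $\mathcal E(f^2)\le\mathcal E(f)$, and (2) gives
$$Q(f)\le\tfrac12\sigma^2+\mathcal E(f)+\tfrac12Q(f^2).$$
Iteration yields $Q(f)\le\sigma^2+2\mathcal E(f)$. By scaling, for all $f$,
$$|r\cdot f|\le2\sigma^2\|f\|_\infty+\sqrt2\,\sigma\|Bf\|_2.$$
By the separation theorem, $r=\nu+B^\top\varphi$ with $\|\nu\|_1\le2\sigma^2$ and $\|\varphi\|_2^2\le2\sigma^2$. Put $m_i=|\nu_i|+\sum_{e\ni i}\varphi_e^2$. Then $\sum_i m_i\le6\sigma^2$, and factoring $f_i^2-f_j^2$ gives
$$\sum_ir_if_i^2\le\sum_im_if_i^2+\mathcal E(f).\tag{4}$$

Let $\theta=1/(\beta v)\ge1/n$. Choose a probability vector $\pi'$ with $\min\{m_i/(6\sigma^2),\theta\}\le\pi'_i\le\theta$, and put $\pi_i=(\pi'_i+1/n)/2$. The pair $(v,\pi)$ is admissible.

Let $A=\{i:m_i>6\sigma^2\theta\}$. Apply (4) to $f1_{A^c}$, and use $r_i\le d+1$ and $\mathcal E(f1_{A^c})\le2\mathcal E(f)+4d\sum_Af_i^2$. This gives
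$$\sum_ir_if_i^2\le(5d+1)\sum_{A}f_i^2+\sum_{A^c}m_if_i^2+2\mathcal E(f).$$
On $A$ we have $\sigma^2\pi_i\ge1/(2\beta)$, and off $A$ we have $m_i\le12\sigma^2\pi_i$. This proves (3). ∎

## 3. Gaussian approximation when the variance is small

The Berry–Esseen bounds for dependency graphs in [1, 10] contain a term of order $n/\sigma^3$, which is too large here. The method of zero-free regions [15] reduces the dependence on $n$ to a logarithm. We need a bound free of $n$, and include a proof.

**Proposition 1.** *For any field on $G$ with $\sigma>0$, the cumulants of $S$ satisfy $|\kappa_{k+2}(S)|\le k!\,C^k\sigma^2$ for $k\ge1$, and*
$$d_K\big(\mathcal L(S-ES),N(0,\sigma^2)\big)\le C/\sigma.$$

After centring and halving, we may assume in this section that $EX_i=0$. Put $\gamma=d+1$. A given vertex lies in at most $\gamma^{2(k-1)}$ connected sets of size $k$, since each is traced by a walk around a spanning tree. The first lemma is a standard induction in the manner of Dobrushin [5].

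**Lemma 2.** *Let $t\in\mathbb C^V$ satisfy $|t_i|\le1/(16\gamma^2)$, and put $Z(A)=E\exp(\sum_{i\in A}t_iX_i)$. Then $|Z(A)|\ge2^{-|A|}$.*

*Proof.* We show by induction on $|A|$ that $|Z(A)/Z(A\setminus i)-1|\le1/(2\gamma)$ for $i\in A$. Put $\zeta_j=e^{t_jX_j}-1$, so that $|\zeta_j|\le1/(8\gamma^2)$. Expand $\prod_{j\in A}(1+\zeta_j)$ and sort the terms containing $\zeta_i$ by the connected component $D$ of $i$. This gives
$$Z(A)-Z(A\setminus i)=\sum_{\substack{i\in D\subseteq A\\ D\text{ connected}}}E\Big(\prod_{j\in D}\zeta_j\Big)Z(A\setminus\overline D),$$
where $\overline D$ consists of $D$ and its neighbours. By induction,
$$|Z(A\setminus\overline D)|\le\Big(1-\frac1{2\gamma}\Big)^{-\gamma|D|}|Z(A\setminus i)|\le2^{|D|}|Z(A\setminus i)|.$$
Finally, $\sum_{k\ge1}\gamma^{2(k-1)}(4\gamma^2)^{-k}=1/(3\gamma^2)\le1/(2\gamma)$. ∎

For $A\subseteq V$ put
$$m_A=E(S\mid X_A),\qquad w_A=\operatorname{Var}(S\mid X_A),\qquad \Lambda(A)=Em_A^2+E|w_A-Ew_A|.$$

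**Lemma 3.** *If $A_1,\dots,A_J$ are at pairwise distance at least 4, then $\sum_j\Lambda(A_j)\le2\sigma^2$.*

*Proof.* The vectors $X_{A_j}$ are independent. Let $U=\bigcup_jA_j$. Each vertex is within distance one of at most one $A_j$, so $m_U=\sum_jm_{A_j}$.

Next consider $\operatorname{Cov}(X_x,X_y\mid X_U)$. If at most one $A_j$ is within distance one of $\{x,y\}$, this covariance is constant or a function of that $X_{A_j}$. Otherwise $x$ is within distance one of some $A_j$, and $y$ of a different $A_l$. Then $\{x\}\cup A_j$, $\{y\}\cup A_l$ and the rest of $U$ are disjoint and mutually non-adjacent, so the covariance vanishes. Hence $w_U=\sum_j\psi_j(X_{A_j})$ for some functions $\psi_j$.

The identity $w_{A_j}=E(w_U\mid X_{A_j})+\operatorname{Var}(m_U\mid X_{A_j})$ shows that $w_{A_j}-\psi_j$ is constant. Thus
$$w_U-Ew_U=\sum_j(w_{A_j}-Ew_{A_j}).$$
The summands are independent and $w_U\ge0$, so
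$$\sum_j(Ew_{A_j}-\operatorname{ess\,inf}w_{A_j})\le Ew_U.$$
Now use $E|w-Ew|\le2(Ew-\operatorname{ess\,inf}w)$ and $\sum_jEm_{A_j}^2=\sigma^2-Ew_U$. ∎

*Proof of Proposition 1.* For $t$ as in Lemma 2, put $\omega=e^{t\cdot X}/Ee^{t\cdot X}$ and
$$\Psi(t)=E(\omega S^2)-(E\omega S)^2=\sum_\alpha c_\alpha t^\alpha.$$
Since $\Psi(s\mathbf 1)$ is the second derivative of $\log Ee^{sS}$, we have $\kappa_{k+2}(S)=k!\sum_{|\alpha|=k}c_\alpha$.

If $t$ is supported on $A$, then $\omega$ is a function of $X_A$ with $E\omega=1$ and $|\omega|\le3^{|A|}$. Therefore
$$|\Psi(t)-Ew_A|=\big|E\omega(w_A-Ew_A)+E\omega m_A^2-(E\omega m_A)^2\big|\le2\cdot9^{|A|}\Lambda(A).$$
Cauchy's estimate gives $|c_\alpha|\le C^k\Lambda(\operatorname{supp}\alpha)$ for $|\alpha|=k\ge1$.

A joint cumulant vanishes unless its indices form a connected set (see, for instance, [7, Chapter 9]). So $c_\alpha\neq0$ forces $\operatorname{supp}\alpha$ to lie in a connected set of at most $k+2$ vertices. Such a set carries at most $\binom{2k+1}{k}\le4^k$ multi-indices of degree $k$. Each vertex therefore lies in the support of at most $C^k$ relevant multi-indices. After increasing $C$, each such support is within distance three of at most $C^k$ others.

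Greedy colouring now splits the relevant multi-indices into at most $C^k+1$ classes, and Lemma 3 applies to each class. This proves the cumulant bound.

Summing the cumulant series gives $|\log Ee^{isS/\sigma}+s^2/2|\le C|s|^3/\sigma$ for $|s|\le c\sigma$. Esseen's smoothing inequality [6, XVI.3], with cutoff a small multiple of $\sigma$, finishes the proof. ∎

## 4. Dependency graphs and intersections of random walks

Fix an admissible pair, and put
$$\mu=v\pi,\qquad M=L+\operatorname{diag}(\mu),\qquad g=M^{-1}.$$
Then $g_{xz}$ is the expected time spent at $z$ by the killed walk started at $x$. Note that $\frac v{2n}I\preceq M\preceq(2d+1)I$.

### 4.1. An equilibrium kernel

Let $\Gamma$ be the matrix with entries $g_{xz}^2$. It is positive definite by the Schur product theorem. Define
$$u=\Gamma^{-1}\mathbf 1,\qquad K=g\operatorname{diag}(u)\,g,\qquad \rho=\frac1v\Big(\sum_zu_z\Big)^{1/2}.$$
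Directly from these definitions,
$$K_{ii}=1\ \text{ for all }i,\qquad \operatorname{tr}(KMKM)=u^\top\Gamma u=v^2\rho^2.\tag{5}$$

**Lemma 4.** *The vector $u$ is nonnegative, and $\rho^2/4\le q\le64\rho^2$.*

*Proof.* Let $u'$ minimize $y^\top\Gamma y-2\cdot\mathbf 1^\top y$ over $y\ge0$. Then $h=\Gamma u'$ satisfies $h\ge1$, with equality on the support of $u'$. If $z$ is in the support and $x$ is not, then $g_{xz}=\sum_{y\sim x}g_{yz}/(d_x+\mu_x)$, where $d_x$ is the degree of $x$. By the Cauchy–Schwarz inequality,
$$h_x\le\Big(\frac{d_x}{d_x+\mu_x}\Big)^2\max h<\max h.$$
So the maximum of $h$ is attained on the support. Hence $h=\mathbf 1$ and $u=u'\ge0$.

Let $W,W'$ be the two walks, and let $T_z,T'_z$ be the total times they spend at $z$. Since $M\mathbf 1=\mu$, we have $ET_z=(g\pi)_z=1/v$. The Markov property then gives $ET_yT_z=2g_{yz}/v$. For $J=\sum_zu_zT_zT'_z$ it follows that
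$$EJ=\rho^2,\qquad EJ^2=4\rho^2.$$
Thus $q\ge P(J>0)\ge(EJ)^2/EJ^2=\rho^2/4$.

Let $N_{s,t}$ be the conditional expectation of $J$ given $W$ up to time $s$ and $W'$ up to time $t$. If the walks are alive at these times, then $N_{s,t}\ge K(W_s,W'_t)$, because $u\ge0$. If their paths intersect, it follows that $N_{s,t}\ge1$ for some rational $s,t$. Doob's $L^2$ inequality in each variable in turn, which is Cairoli's inequality [2], gives
$$q\le E\sup_{s,t\in\mathbb Q_+}N_{s,t}^2\le16EJ^2=64\rho^2.\qquad∎$$

### 4.2. A procedure attaining the bound

The kernel $K$ replaces the neighbourhood of a vertex $z$ by the function $g(\cdot,z)$, and gives it weight $u_z$. A local correction then removes the bias.

> **Bootstrap with the equilibrium kernel**
>
> Input: $G$, $v$, $\pi$ and the data $X$, with sample mean $\bar X$.
>
> 1. Compute $g$, $u$ and $K$.
> 2. Put $\widetilde K_{ij}=1$ if $\operatorname{dist}(i,j)\le3$, and $\widetilde K_{ij}=K_{ij}$ otherwise.
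> 3. Compute $\widehat V=\sum_{i,j}\widetilde K_{ij}(X_i-\bar X)(X_j-\bar X)$.
> 4. Draw independent centred Gaussian weights $\xi_i$, scaled so that $S^*=\sum_i\xi_i(X_i-\bar X)$ has conditional law $\widehat F=N(0,\max\{\widehat V,0\})$.

**Proposition 2.** *For every $X\in\mathcal P(G,v,\pi)$,*
$$E|\widehat V/\sigma^2-1|+E\,d_K\big(\widehat F,\mathcal L(S-ES)\big)\le C(\rho+1/\sigma).$$

*Proof.* We first bound the size of the correction. By Lemma 4 and (5), $K$ is a correlation matrix. So $K_{ij}=\langle k_i,k_j\rangle$ for unit vectors $k_i$, and $1-K_{ij}=|k_i-k_j|^2/2$. The diagonal entry of $BKB^\top$ at the edge $ij$ is $|k_i-k_j|^2$. Hence, by (1) and (5),
$$\sum_{i\sim j}|k_i-k_j|^4\le\|BKB^\top\|_{HS}^2=\operatorname{tr}(KLKL)\le v^2\rho^2.$$
Join each pair at distance at most three by a shortest path, and use the triangle inequality. Each edge lies on at most $C$ of these paths, so $\|\widetilde K-K\|_{HS}\le Cv\rho$. Together with (5) and $M\preceq(2d+1)I$, this shows that
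$$H=M^{1/2}\widetilde KM^{1/2}\quad\text{satisfies}\quad\|H\|_{HS}\le Cv\rho.\tag{6}$$
Also, (2), (3) and $\sigma^2\ge v$ give
$$\Sigma\preceq aM,\qquad a=(b+1)\sigma^2/v.\tag{7}$$

Let $Y=X-EX$. Since $\widetilde K_{ij}=1$ wherever $\Sigma_{ij}\ne0$, we have $EY^\top\widetilde KY=\sigma^2$. Moreover,
$$\operatorname{Var}(Y^\top\widetilde KY)=2\operatorname{tr}(\widetilde K\Sigma\widetilde K\Sigma)+\sum_{i,j,k,l}\widetilde K_{ij}\widetilde K_{kl}\,\kappa(Y_i,Y_j,Y_k,Y_l).$$
A nonzero cumulant requires $\{i,j,k,l\}$ to be connected, and then $\widetilde K_{ij}=\widetilde K_{kl}=1$. The last sum is therefore exactly $\kappa_4(S)$. By (1), (6), (7) and Proposition 1,
$$\operatorname{Var}(Y^\top\widetilde KY)\le2a^2\|H\|_{HS}^2+C\sigma^2\le C(\sigma^4\rho^2+\sigma^2).$$

It remains to account for the centring. We have
$$\widehat V-Y^\top\widetilde KY=-2\bar Y\,\mathbf 1^\top\widetilde KY+\bar Y^2\,\mathbf 1^\top\widetilde K\mathbf 1,\qquad E\bar Y^2=\sigma^2/n^2.$$
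The vector $y=M^{-1/2}\mathbf 1$ satisfies $|y|^2\le2n^2/v$. Furthermore $\mathbf 1^\top\widetilde K\mathbf 1=y^\top Hy$, and $E(\mathbf 1^\top\widetilde KY)^2\le a|Hy|^2$ by (7). Thus
$$E|\widehat V-Y^\top\widetilde KY|\le\Big(\frac{2\sigma\sqrt a\,|y|}n+\frac{\sigma^2|y|^2}{n^2}\Big)\|H\|_{HS}\le C\sigma^2\rho.$$
This proves the bound for $\widehat V$. The bound for $\widehat F$ follows from Proposition 1 and the inequality $d_K(N(0,s),N(0,\sigma^2))\le2|s/\sigma^2-1|$, valid for $s\ge0$. ∎

### 4.3. The lower bound from a Stein identity

In the Diaconis–Evans field, each edge adds a random amount to one endpoint and subtracts it from the other. These transfers cancel in $S$, but they conceal independent noise placed at the vertices. We show that they can conceal a change of order $v\rho$ in the variance of $S$, provided that the change is distributed in proportion to $u$.

**Proposition 3.** *There are $\eta=\eta(d)\in(0,1)$ and centred fields $X^0,X^1\in\mathcal P(G,v,\pi)$ at total variation distance at most $1/2$, whose sums have variances $v$ and $v+\eta v\rho/\beta\le2v$. Each sum is a sum of independent symmetric variables bounded by 1.*

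*Proof.* Let $p$ be the density proportional to $(1-z^2)^4$ on $[-1,1]$. Its variance is $1/11$. With $\tau(z)=(1-z^2)/10$ we have $(\tau p)'=-zp$. So a variable $Z$ with density $p$ satisfies Stein's identity [19],
$$EZf(Z)=E\tau(Z)f'(Z).\tag{8}$$
From now on $Z$ denotes a vector of independent variables with density $p$, one for each edge and each vertex. Its joint density is $P$.

*The fields.* Let $\eta\le1/(d+2)$, and put $\delta=\eta u/(v\rho)$ and $\Delta=\operatorname{diag}(\delta)$. By Lemma 4 and (5),
$$\delta\ge0,\qquad\sum_i\delta_i=\eta v\rho,\qquad\operatorname{tr}(\Delta g\Delta g)=\eta^2.\tag{9}$$
The last identity implies $\Delta\preceq\eta M$. In particular $\delta_i\le1$ and $\sum_i\delta_i\le v$. For $0\le t\le1$ define
$$s_i(t)=\beta\mu_i+t\delta_i,\qquad A_t=\big[\,B^\top,\ \operatorname{diag}(\sqrt{s_i(t)})\,\big],\qquad X^t=\frac{A_tZ}{d+2}.$$
Since $s_i(t)\le2$, we have $|X_i^t|\le1$. Disjoint non-adjacent vertex sets use disjoint coordinates of $Z$, so $X^t$ is a centred field on $G$.

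Its sum is $\sum_i\sqrt{s_i(t)}\,Z_i/(d+2)$, and its shares are $r_i=\mu_i+t\delta_i/\beta$. Thus $\operatorname{diag}(r)\preceq2M$, so $X^t\in\mathcal P(G,v,\pi)$, and the variances are as stated.

*The distance between them.* Let $F$ be smooth and compactly supported, with $|F|\le1$. By (8),
$$\frac d{dt}EF(A_tZ)=\frac12\sum_i\delta_i\,E\,\tau(Z_i)(\partial_i^2F)(A_tZ).$$
Put $g^t=(A_tA_t^\top)^{-1}$. Since $A_tA_t^\top=L+\operatorname{diag}(s(t))\succeq M$, we have $g^t\preceq g$. With $e_i$ the coordinate vectors, the vectors $a_i=A_t^\top g^te_i$ satisfy
$$A_ta_i=e_i,\qquad\langle a_i,a_j\rangle=g^t_{ij}.$$
Hence $(\partial_i^2F)(A_tz)=(a_i\cdot\nabla_z)^2[F(A_tz)]$. The function $\tau(z_i)P(z)$ is twice continuously differentiable with compact support. Integrating by parts twice gives
$$\frac d{dt}EF(A_tZ)=\frac12EF(A_tZ)D(Z),\qquad D=\sum_i\delta_i\frac{(a_i\cdot\nabla)^2[\tau(z_i)P]}P.\tag{10}$$

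Write $\tau=1/11+\tau^\circ$, so that $\tau^\circ$ has mean zero under $p$. Let $x,y$ range over the coordinates of $Z$. Then
$$D=\frac1{11}\sum_{x,y}\Big(\sum_i\delta_ia_{ix}a_{iy}\Big)h_{xy}+\sum_{i,x,y}\delta_ia_{ix}a_{iy}\,h_{ixy},$$
where $h_{xy}=\partial_x\partial_yP/P$ and $h_{ixy}=\partial_x\partial_y[\tau^\circ(z_i)P]/P$.

Each $h$ is a product of one factor for each of its distinct indices. The possible factors are $p'/p$, $p''/p$ and $(\tau^\circ p)^{(k)}/p$ for $k=0,1,2$. All have mean zero and finite variance under $p$. Within either sum, terms with different index sets are therefore orthogonal, and each index set occurs at most six times. It follows that
$$ED^2\le C\sum_{i,j}\delta_i\delta_j\langle a_i,a_j\rangle^2+C\sum_i\delta_i^2|a_i|^4\le2C\operatorname{tr}(\Delta g^t\Delta g^t)\le2C\eta^2.$$
Here $C$ is absolute, and we used $\delta\ge0$, (1) and (9). Integrating (10) over $t$ bounds the total variation distance by an absolute multiple of $\eta$. This is at most $1/2$ for small $\eta$. ∎

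The next lemma turns a gap between variances into a gap between laws.

**Lemma 5.** *Let $S_0,S_1$ be sums of independent symmetric variables bounded by 1, with variances $v\ge1$ and $v+w$, where $0<c_1\le w\le v$. Then $d_K(\mathcal L(S_0),\mathcal L(S_1))\ge cw/v$, with $c$ depending only on $c_1$.*

*Proof.* For $|t|\le1$, a summand of variance $s$ has characteristic function in $[1/2,1]$, with logarithm $-st^2/2+O(st^4)$. The characteristic functions of the sums are therefore
$$\phi_0(t)=e^{-vt^2/2+O(vt^4)},\qquad\phi_1(t)=e^{-(v+w)t^2/2+O(vt^4)}.$$
Let $T=c_2/\sqrt v$. For $|t|\le T$ we have $vt^4\le(c_2^2/c_1)wt^2$. If $c_2$ is small, it follows that $\phi_0(t)-\phi_1(t)\ge cwt^2$ on this interval.

Integrate against the triangular density on $[-T,T]$. Its Fourier transform is $h(x)=\{\sin(Tx/2)/(Tx/2)\}^2$, so $Eh(S_0)-Eh(S_1)\ge cw/v$. The left side is at most $\int|h'|$ times the Kolmogorov distance, and $\int|h'|$ is an absolute constant. ∎

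*Proof of Theorem 1.* Proposition 2 and Lemma 4 give the upper bounds.

For the lower bounds we use Le Cam's two-point argument. Suppose two fields in the class are at total variation distance at most $1/2$, and their sums satisfy the hypotheses of Lemma 5. For any output of a procedure, the losses under the two fields add up to at least $cw/v$. For the Kolmogorov loss this follows from Lemma 5, and for the relative variance loss it is immediate. Integrating against the minimum of the two data laws shows that both minimax errors are at least $cw/v$.

First take independent symmetric $X_i\in\{-1,0,1\}$. Let $P(X_i\ne0)$ equal $\mu_i$ in one field and $\mu_i(1+1/(2\sqrt v))$ in the other. Both fields have $r_i=\sigma^2\pi_i$. The chi-squared divergences of the coordinates add up to
$$\sum_i\frac{\mu_i}{4v(1-\mu_i)}\le\frac12.$$
This bounds the Kullback–Leibler divergence, so the total variation distance is at most $1/2$ by Pinsker's inequality. Here $w=\sqrt v/2$, giving the lower bound $c/\sqrt v$.

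If $\rho\ge1/\sqrt v$, use also Proposition 3, where $w=\eta v\rho/\beta\ge\eta/\beta$. This gives the lower bound $c\rho$. In all cases the errors are at least $c\max\{\rho,1/\sqrt v\}$, and Lemma 4 completes the proof. ∎

## 5. Applications

### 5.1. Evenly spread variance

Let $\pi$ be uniform, let $1\le v\le n/\beta$, and put $\varepsilon=v/n$. Denote the eigenvalues of $L$ by $0=\lambda_1\le\dots\le\lambda_n$. The Cauchy–Schwarz inequality gives $\mathbf 1^\top\Gamma^{-1}\mathbf 1\ge n^2/\mathbf 1^\top\Gamma\mathbf 1=n^2/\operatorname{tr}g^2$, that is,
$$\rho^{-2}\le\sum_{j=1}^n\Big(\frac{\varepsilon}{\varepsilon+\lambda_j}\Big)^2.\tag{11}$$
If $G$ is vertex-transitive, then $u$ is constant and equality holds. In that case all the fields used for the lower bound have equal shares. A related spectral formula for intersection times appears in [17].

**Example 5.1 (Expanders).** On any graph $u_i\le g_{ii}^{-2}\le M_{ii}^2$, so $\rho\le C\sqrt n/v$. If $\lambda_2$ is bounded below, the right side of (11) is $O(1+v^2/n)$. Hence $R\asymp\min\{1,\sqrt n/v\}$, with constants depending also on the spectral gap.

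**Example 5.2 (An inhomogeneous graph).** Let half the vertices form an expander and let the others be isolated. The sum in (11) is then at least $n/2$. However, both walks start in the expander with probability $1/4$, so again $R\asymp\min\{1,\sqrt n/v\}$. The spectral sum therefore cannot replace the intersection probability in Theorem 1.

**Example 5.3 (Tori).** On the nearest-neighbour torus $(\mathbb Z/m)^k$, with $m\ge3$ and $k$ fixed, the eigenvalues are of order $|j|^2/m^2$ for $j\in(-m/2,m/2]^k\cap\mathbb Z^k$. Therefore
$$\rho^{-2}\asymp1+\sum_{1\le s\le m/2}s^{k-1}\min\Big\{1,\frac{\varepsilon^2m^4}{s^4}\Big\}\asymp1+m^k\times\begin{cases}\varepsilon^{k/2},&k\le3,\\ \varepsilon^2\log(1/\varepsilon),&k=4,\\ \varepsilon^2,&k\ge5.\end{cases}\tag{12}$$
The same estimate holds if diagonal neighbours are also joined, since the two Laplacians are comparable.

### 5.2. Spatial data with growing neighbourhoods

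Consider the $n=N^k$ sites of $(\mathbb Z/N)^k$, and join two sites when their distance in the maximum norm is at most $\ell$. Neighbourhoods have size $\gamma=(2\ell+1)^k$. For simplicity, assume that $\ell$ is even and divides $N$.

Let $\mathcal T$ be the class of fields on this graph with $\sigma^2\ge n$ and $r_i\le b\sigma^2/n$ for all $i$. It contains every stationary field with $\sigma^2\ge n$. Let $R_{\mathcal T}$ be the best bootstrap error over $\mathcal T$, defined as in Section 2.2.

**Theorem 2.** *There is $\ell_0=\ell_0(k)$ such that, for $\ell\ge\ell_0$ and $\gamma\le\sqrt n$, we have $R_{\mathcal T}\asymp\min\{1,\epsilon_k\}$, with $\epsilon_k$ as in the table. The constants depend only on $k$ and $b$.*

| Dimension $k$ | Error $\epsilon_k$ | A uniformly consistent bootstrap exists if and only if |
|---|---|---|
| $1,\ 2$ | $\gamma/\sqrt n$ | $\gamma=o(n^{1/2})$ |
| $3$ | $\gamma^{5/4}/\sqrt n$ | $\gamma=o(n^{2/5})$ |
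| $4$ | $\gamma^{3/2}/\sqrt{n\log\gamma}$ | $\gamma=o((n\log n)^{1/3})$ |
| $\ge5$ | $\gamma^{3/2}/\sqrt n$ | $\gamma=o(n^{1/3})$ |

*Proof.* For the upper bound, average the data over disjoint boxes of side $\ell$. The $n'=n/\ell^k$ averages form a field on the torus of side $N/\ell$, with diagonal neighbours joined. Their sum is $S/\ell^k$, whose variance is at least $v'=n/\ell^{2k}\ge1$. No share exceeds $b$ times the average share.

We have $\varepsilon=v'/n'=\ell^{-k}$, so the uniform profile is admissible for large $\ell$. Now apply Theorem 1, Lemma 4 and (12) with
$$n'\asymp n/\gamma,\qquad\varepsilon\asymp1/\gamma,\qquad1/\sqrt{v'}\asymp\gamma/\sqrt n.\tag{13}$$
This gives the stated rates.

For the lower bound, use boxes of side $\ell/2$, indexed by a nearest-neighbour torus. On that torus take the pairs of fields from Section 4.3, with uniform profile and $v'=n/(\ell/2)^{2k}$. Give every site the value attached to its box.

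Sites in equal or adjacent boxes are within distance $\ell$, so the result is a field on the original graph. It has equal shares and $\sigma^2\ge n$, and hence belongs to $\mathcal T$. Repeating values preserves total variation distance, and rescaling the sums preserves Kolmogorov distance. The relations (13) hold again, so the lower bound has the same order. ∎

**Remark.** Proposition 1, applied to the box averages, shows that $(S-ES)/\sigma$ is within $C\gamma/\sqrt n$ of the standard normal law in every dimension. For example, if $k=3$ and $\gamma\asymp n^{0.45}$, the central limit theorem holds uniformly over $\mathcal T$, but every bootstrap has worst-case error bounded away from zero.

**Remark.** The procedure uses the profile $\pi$. If nothing is known about where the variance lies, Theorem 1 still bounds the best error from below by $c\sup_\pi(\sqrt{q(G,v,\pi)}+1/\sqrt v)$, the supremum being over admissible profiles. We have not determined the additional cost of learning $\pi$ from the data.
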